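\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\one}{\mathbf{1}}

\title{Edge-Private Max Cover Without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhulipala and Li introduced edge-differential privacy for Max Cover and gave a $(1-1/e-\eta,\,O(k\log^3 n/\epsilon))$-approximation for choosing $k$ of $m$ sets over $n$ elements. Ghazi et al.\ reduced the additive error to $O(k\log m/\epsilon)$. Both algorithms hand the whole input to a trusted curator. We strengthen these results in the trust model and in the approximation ratio.

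Our main result is a polynomial-time protocol in the \emph{local} model, where each set and each element sees only its own edges and all messages are public. Its ratio is $1-(1-1/f)^f-\eta$, where $f$ is the maximum degree of an element, and its additive error is $O(k\log m/\epsilon^3)$, independent of $n$. For constant $\epsilon$ it takes $O(\log m)$ rounds, and for $m\ge k^{1+\Omega(1)}$ its error is then optimal even among algorithms with a curator. We also prove that every local protocol has error $\Omega(k/\epsilon^2)$, which our protocol matches up to a logarithmic factor when $f$ is a known constant. With a curator, we obtain the same improved ratio with error $O(k\log m/\epsilon)$.
\end{abstract}

\section{Introduction}

An instance of Max Cover consists of a universe $\U$ of $n$ elements, sets $S_1,\ldots,S_m\subseteq\U$, and a budget $k\le m$. The task is to find $J\subseteq[m]$ of size $k$ maximizing $\cov(J)=|\bigcup_{j\in J}S_j|$. We call $J$ an \emph{$(\alpha,E)$-approximation} if $\cov(J)\ge\alpha\cdot\OPT-E$. Dhulipala and Li~\cite{DL24} proposed to treat each membership $u\in S_j$, or \emph{edge}, as the unit of differential privacy. Their model hides an edge from those who see the solution. It does not hide it from whoever runs the algorithm, and sometimes that is the party the data must be kept from.

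\begin{example}
A health agency can open testing sites at $k$ of the $m$ venues in a city, and wants as many residents as possible to pass one. Residents know where they go, and venues know who their customers are. Neither will help the agency build a database of visits. They are willing to answer questions in public, provided that the answers reveal little about any single visit.
\end{example}

This is the setting of \emph{local} edge-differential privacy~\cite{DLRSSY22}. Coverage is awkward in this model. A set knows its members, but only the members know whether they are already covered, so no party can compute a marginal gain. Adding up randomized reports from all the elements produces noise of order $\sqrt n$, which can be far larger than $\OPT$.

\subsection{Our Contributions}

We show that the curator can be removed while the error stays linear in $k$. Let $f$ be the largest number of sets containing one element, and let
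\[
\alpha_f=1-(1-1/f)^f>1-1/e
\]
be the ratio of LP rounding~\cite{AS04}. Throughout, $m\ge2$, $\epsilon\in(0,1]$ and $\eta,\beta\in(0,1/2]$. The notation $O_\eta(\cdot)$ hides a factor polynomial in $1/\eta$.

\begin{theorem}\label{thm:local}
There is a polynomial-time $\epsilon$-locally edge private protocol for Max Cover which runs for $O_\eta(\log(m/\beta)/\epsilon^2)$ rounds and, with probability $1-\beta$, outputs an
\[
\left(\alpha_f-\eta,\ O_\eta\!\left(\frac{k\,(\log m+\log^2(1/\beta))}{\epsilon^3}\right)\right)\text{-approximation.}
\]
It need not know $f$. If a public bound $\bar f\ge f$ is available, then $1/\epsilon^3$ can be replaced by $\bar f/\epsilon^2$.
\end{theorem}

For constant $\epsilon$ and $\eta$, this improves the main theorem of~\cite{DL24} in its privacy model, its ratio and its additive error. For constant $\beta$ as well, the error equals the best known with a curator~\cite{GKKMS24}. When a curator is available, we get the better ratio with the usual dependence on $\epsilon$.

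\begin{theorem}\label{thm:central}
There is a polynomial-time $\epsilon$-edge differentially private algorithm for Max Cover which outputs an $(\alpha_f-\eta,\,O_\eta(k\log(m/\beta)/\epsilon))$-approximation with probability $1-\beta$. It is also $\epsilon$-differentially private under the addition or removal of an element with all its edges.
\end{theorem}

The error in Theorem~\ref{thm:local} grows faster than $1/\epsilon$. Some such loss is unavoidable.

\begin{theorem}\label{thm:lower}
Let $k$ be a multiple of $16$, let $m\ge16k$, and let $\epsilon$ be at most a small absolute constant. If an $\epsilon$-locally edge private protocol outputs a $(1/2,E)$-approximation with probability at least $1/2$ on every instance with $f\le240$, then $E=\Omega(k/\epsilon^2+k\log(m/k)/\epsilon)$. This holds for any number of rounds and any running time.
\end{theorem}

The second term is the known packing bound~\cite{GLMRT10}, and it applies to a curator too. So for $m\ge k^{1+\Omega(1)}$ and constant $\eta,\beta$, the error in Theorem~\ref{thm:central} is optimal, and the error in Theorem~\ref{thm:local} is optimal for constant $\epsilon$. For constant $\bar f$, the latter is within $O(\log m)$ of optimal for all $\epsilon$. For unbounded $f$ we leave open the gap between $1/\epsilon^2$ and $1/\epsilon^3$.

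Both algorithms solve the LP relaxation to within a factor $1-\eta$, up to the additive error, and then round. In the local protocol the two sides compute gradients together. An element posts a randomized bit saying whether it is covered, and each set posts a noisy sum of the bits of its own members. The noise now depends on the size of the set instead of on $n$. This is not yet enough, since a set may have nearly $\OPT$ members while its marginal gain is $\OPT/k$, and the resulting error would be quadratic in $k$. Our main tool is a \emph{trimming} procedure which removes this obstacle. It spends an $\eta$ fraction of the budget and makes elements withdraw in public until every set still under consideration is small.

\subsection{Related Work}

Gupta et al.~\cite{GLMRT10} began the study of private coverage problems. They obtained ratio $1-1/e$ with error $O(k^2\log m/\epsilon)$ under pure privacy and $O(k\log m\log(1/\delta)/\epsilon)$ under approximate privacy. The closest works to ours are~\cite{DL24} and that of Ghazi, Kamath, Kumar, Manurangsi and Sealfon~\cite{GKKMS24}. The latter gives ratio $1-1/e-\eta$ and error $O(k\log(m/\beta)/(\eta\epsilon))$ under pure privacy for whole elements. It applies to all decomposable monotone submodular objectives, and its dependence on $\eta$ is better than ours. Theorem~\ref{thm:central} uses its privacy analysis. Other work treats general submodular objectives and matroids~\cite{MBKK17,CNZ21}, knapsack constraints~\cite{ZM26} and continual observation~\cite{CHU26}. All of these assume a curator. We know of no earlier result for Max Cover under local edge privacy.

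Local edge privacy has been studied for core decomposition and densest subgraph~\cite{DLRSSY22,DLL23} and for triangle counting~\cite{ELRS23}. We borrow several ideas. Running one sparse vector test per vertex in a peeling process comes from~\cite{DLL23}. Padding a degree by about $1/\epsilon$ and using it as a sampling rate comes from the vertex cover algorithm of~\cite{GLMRT10}. Raising fractional variables geometrically is standard in parallel LP solvers~\cite{LN93}. One-pass private mirror descent appears in~\cite{DJW14}, and private multiplicative weights for LPs in~\cite{HRRU14}. One step of our lower bound is the bound for testing with fully interactive local protocols~\cite{JMNR19}, for which we include a short proof.

\section{Preliminaries}

In the proofs we assume that $1/\eta$ is an integer larger than a suitable absolute constant. We prove privacy $O(\epsilon)$, ratio $\alpha_f-O(\eta)$ and failure probability $O(\beta)$; the theorems follow by rescaling. We write $L=\lceil\ln(m/\beta)\rceil$. Running times count operations on real numbers.

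\subsection{Differential Privacy Background}

A mechanism is $\epsilon$-differentially private if the probability of every event changes by a factor of at most $e^\epsilon$ between neighboring inputs. We use adaptive composition, group privacy and the following standard tools~\cite{DR14}.
\begin{itemize}
\item \emph{Laplace mechanism.} Adding $\Lap(\Delta/\epsilon)$ to a value of sensitivity $\Delta$ is $\epsilon$-private.
\item \emph{Randomized response.} For $w\in[0,1]$, let $\RR(w)$ be $2/\epsilon$ with probability $1/2+\epsilon w/4$ and $-2/\epsilon$ otherwise. It has mean $w$ and is $\epsilon$-private under any change of $w$.
\item \emph{Threshold test} (sparse vector). Given a threshold and adaptive queries of sensitivity $1$, the test answers ``above'' or ``below'' and halts at its first ``below''. It is $\epsilon$-private. Over $R$ queries, with probability $1-\gamma$ it errs on no query farther than $8\ln(2R/\gamma)/\epsilon$ from the threshold.
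\item \emph{Exponential mechanism.} Choose one of $r$ options with probability proportional to $e^{\theta\cdot\mathrm{score}}$. With probability $1-\gamma$, its score is within $\ln(r/\gamma)/\theta$ of the best. This is $2\theta$-private for scores of sensitivity $1$.
\end{itemize}

\subsection{Central vs.\ Local Privacy in Coverage Problems}

The names of the elements and sets are public. An algorithm is \emph{$\epsilon$-edge differentially private} if it is $\epsilon$-private for instances that differ in one edge~\cite{DL24}.

In a \emph{protocol}, every element and every set is a party whose input is the list of its own edges. In each of finitely many rounds, parties post messages on a public board. A message may depend on the board, on the party's list and on its private coins. Public coins and the output also appear on the board. For a transcript $\pi$, let $\phi_v(\pi,N)$ be the probability, or density, that party $v$ with list $N$ posts its messages in $\pi$ when it is shown the preceding entries of $\pi$. If the lists are $(N_v)$, then $\pi$ has probability $\phi_0(\pi)\prod_v\phi_v(\pi,N_v)$, where $\phi_0$ accounts for the public coins.

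\begin{definition}
Party $v$ \emph{spends at most $\epsilon$} if $\phi_v(\pi,N)\le e^{\epsilon}\phi_v(\pi,N')$ for every $\pi$ and all lists $N,N'$ that differ in one edge. A protocol is \emph{$\epsilon$-locally edge private} if every party spends at most $\epsilon/2$.
\end{definition}

An edge is known to two parties, so the whole transcript of such a protocol is $\epsilon$-edge differentially private. As in~\cite{DLL23}, parties may keep private state between rounds.

\subsection{Fractional Solutions}

For $x\in\mathbb R^m_{\ge0}$ and $W\subseteq\U$, put
\[
x(u)=\sum_{j:\,u\in S_j}x_j,\qquad \val_W(x)=\sum_{u\in W}\min\{1,x(u)\},\qquad \val=\val_{\U}.
\]
Call $x$ \emph{feasible} if $\|x\|_1\le k$. Fix a feasible $x^*$ maximizing $\val$, and let $\LP=\val(x^*)\ge\OPT$.

\begin{lemma}[\cite{Sri01,AS04}]\label{lem:round}
Given only a feasible $x$, one can sample in polynomial time a collection of $k$ sets which covers each element $u$ with probability at least $\alpha_f\min\{1,x(u)\}$. Among $\lceil\ln(1/\beta)/\eta\rceil$ independent samples, with probability $1-\beta$ one has coverage at least $\alpha_f\val(x)-\eta\,\OPT$.
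\end{lemma}
\begin{proof}
Truncate the coordinates at $1$ and then raise them within $[0,1]$ until they sum to $k$. No value $\min\{1,x(u)\}$ decreases. Dependent rounding~\cite{Sri01} returns $k$ indices which miss any given $A\subseteq[m]$ with probability at most $\prod_{j\in A}(1-x_j)$. By the AM--GM inequality and concavity, $u$ is covered with probability at least $1-(1-x(u)/f)^f\ge\alpha_f\min\{1,x(u)\}$. Finally, a variable in $[0,\OPT]$ is at least its mean minus $\eta\,\OPT$ with probability at least $\eta$.
\end{proof}

A \emph{$p$-sample} contains each element of $\U$ independently with probability $p$.

\begin{lemma}\label{lem:sample}
For a $p$-sample $W$, each of the following holds with probability at least $1-\beta/m$:
\begin{enumerate}
\item[(a)] $\val_W(x^*)\ge(1-\eta)p\,\LP-L/\eta$;
\item[(b)] $\val_W(x)\le(1+5\eta)p\,\val(x)+O(kL/\eta^3)$ for all feasible $x$.
\end{enumerate}
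\end{lemma}
\begin{proof}
A sum of independent $[0,1]$ variables with mean $\mu$ exceeds $(1+\eta)\mu+t/\eta$ with probability at most $e^{-t}$, and the same bound holds for falling below $(1-\eta)\mu-t/\eta$. This gives (a).

For (b) we use Maurey's sparsification argument. There are at most $(m+1)^{k/\eta^2}$ feasible vectors $x'$ with coordinates in $\eta^2\mathbb Z$. With probability $1-\beta/m$, all of them satisfy
\begin{equation}\label{eq:net}
\val_W(x')\le(1+\eta)p\,\val(x')+O(kL/\eta^3).
\end{equation}
Given $x$, build a random $x'$ in $k/\eta^2$ independent steps, each of which adds $\eta^2$ to at most one coordinate, choosing $j$ with probability $x_j/k$. Then $X=x'(u)$ is a scaled binomial with mean $\mu=x(u)$ and variance at most $\eta^2\mu$. If $\mu\le1$, then $(X-1)_+\le\eta X+(X-\mu)^2/(4\eta)$, so $\E\min\{1,X\}\ge(1-2\eta)\mu$. Monotonicity in $\mu$ and Jensen's inequality now give, for all $\mu$,
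\[
(1-2\eta)\min\{1,\mu\}\le\E\min\{1,X\}\le\min\{1,\mu\}.
\]
Taking the expectation of \eqref{eq:net} over $x'$ proves (b).
\end{proof}

\section{Trimming Large Sets}

Let $\bar f\ge f$ be a public bound, with $\bar f=m$ if nothing better is known. Privacy will not depend on its validity. The local protocol uses the parameters
\[
D=\min\{\bar f,\lceil1/\epsilon\rceil\},\qquad T=\frac{D^2L}{\eta^6},\qquad s=\frac{T}{\eta\epsilon^2},\qquad V=\frac{\eta^2ks}{D}=\frac{kDL}{\eta^5\epsilon^2}.
\]
The goal of this section is to shrink the sets to size $O(s)$, or else certify that the optimum is $\Omega(V)$. Each set that is still large receives fractional weight, in an amount that doubles every round. An element withdraws at a rate proportional to the weight it receives, plus a small rate that does not depend on its edges.

\begin{algorithm}[h]
\caption{$\textsc{Trim}(W)$, for a public $W\subseteq\U$}\label{alg:trim}
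\begin{algorithmic}[1]
\STATE Let $R=\lceil\log_2(4m/\eta)\rceil$, $a_t=2^{t-R}$, $X_0=[m]$ and $W_0=W$.
\STATE Each $u\in W$ privately draws $\tau_u\sim\mathrm{Exp}(1)$. Each set starts a threshold test with threshold $2s$.
\FOR{$t=1,\ldots,R$}
\STATE Each $j\in X_{t-1}$ posts its test's answer on $|S_j\cap W_{t-1}|$. Those answering ``above'' form $X_t$.
\STATE Write $d_t(u)=|\{j\in X_t:u\in S_j\}|$ and $h_t(u)=\eta a_t(1+\epsilon d_t(u))$.
\STATE Each $u\in W_{t-1}$ posts whether $h_1(u)+\cdots+h_t(u)<\tau_u$. Those answering yes form $W_t$.
\ENDFOR
\STATE Output $y=\sum_ta_t\one_{X_t}$, $W'=W_R$ and $\mathcal J=[m]\setminus X_R$. The run \emph{succeeds} if $\|y\|_1\le\eta k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trim}
In Algorithm~\ref{alg:trim}, each set spends at most $\epsilon$, each element spends at most $2\epsilon$, and only edges at $W$ are used. If $W$ is a $p$-sample, then with probability $1-O(\beta/m)$:
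\begin{enumerate}
\item[(i)] $|S_j\cap W'|\le3s$ for $j\in\mathcal J$, and $y_j\ge1$ for $j\notin\mathcal J$;
\item[(ii)] every $u\in W\setminus W'$ with $\tau_u>3\eta$ has $y(u)\ge1$;
\item[(iii)] if the run does not succeed, then $p\,\OPT\ge V/100$.
\end{enumerate}
\end{theorem}
\begin{proof}
A set runs a single threshold test. Given the other messages, an element withdraws in round $t$ with probability $e^{-(h_1+\cdots+h_{t-1})}(1-e^{-h_t})$, and never withdraws with probability $e^{-(h_1+\cdots+h_R)}$. One edge changes each $d_t$ by at most $1$. Since $\sum_ta_t<2$, the sums in the exponents change by at most $2\eta\epsilon$. The value $h_t$ changes by a factor of at most $1+\epsilon$, and by concavity so does $1-e^{-h_t}$. This proves the privacy claim.

We turn to utility. Since $s\ge8\ln(2Rm^2/\beta)/\epsilon$, with probability $1-\beta/m$ all tests are accurate to within $s$. Assume this. A set leaves only when at most $3s$ of its members remain, and $a_R=1$, so (i) holds. An element that withdraws has $\tau_u\le\eta(2+\epsilon y(u))$, which gives (ii).

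For (iii), suppose $\|y\|_1>\eta k$. The first round contributes at most $a_1m\le\eta/2$ to $\|y\|_1$, and every $j\in X_t$ has $|S_j\cap W_{t-1}|\ge s$. Hence
\begin{equation}\label{eq:charge}
\frac{s\|y\|_1}{2}\le s\sum_{t\ge2}a_t|X_t|\le\sum_{u\in W}c_u,\qquad\text{where } c_u=\sum_{t\ge2:\ u\in W_{t-1}}a_td_t(u).
\end{equation}
Clearly $c_u\le y(u)\le2f$. The families $X_t$ are nested, so $a_td_t(u)\le2a_{t-1}d_{t-1}(u)$. Also, $u\in W_{t-1}$ implies $\eta\epsilon\sum_{i\le t-1}a_id_i(u)<\tau_u$. Applying this to the last $t$ in the sum gives $c_u\le2\tau_u/(\eta\epsilon)$. Together these bounds yield
\[
c_u\le\frac{2D}{\eta}(1+\tau_u)\min\{1,y(u)\}.
\]
The vector $y'=y\cdot\eta k/\|y\|_1$ is feasible, and $\min\{1,y(u)\}\le\frac{\|y\|_1}{\eta k}\min\{1,y'(u)\}$. Substituting into \eqref{eq:charge},
\[
\sum_{u\in W}(1+\tau_u)\min\{1,y'(u)\}\ge\frac{\eta^2ks}{4D}=\frac V4.
\]
Give $u$ the weight $\xi_u=\one[u\in W](1+\tau_u)$. By Lemma~\ref{lem:round}, some $k$ sets cover weight at least $V/8$. On the other hand, the $\xi_u$ are independent and $\E e^{\xi_u/2}=1-p+2p\sqrt e\le e^{3p}$. By Markov's inequality and a union bound, with probability $1-\beta/m$ no $k$ sets cover weight more than $6p\,\OPT+2(k\ln m+L)$. Since $2(k\ln m+L)\le V/16$, we get $p\,\OPT\ge V/96$.
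\end{proof}

\section{Locally Private Max Cover}

We first solve the LP on a trimmed instance. We then show how to compare rounded solutions, and finally assemble the protocol.

\subsection{Multiplicative Weights on a Trimmed Instance}

\begin{algorithm}[h]
\caption{$\textsc{Solve}(y,W',\mathcal J)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Let $q=\eta/T=1/(\epsilon^2s)$ and $\lambda=\epsilon^2\sqrt{L/T}=\epsilon^2\eta^3/D$.
\FOR{$t=1,\ldots,T$}
\STATE Let $P_t$ be the distribution on $\mathcal J$ proportional to $\exp(\lambda\sum_{i<t}\hat g_{i,j})$, and let $x_t=kP_t$.
\STATE For each $u\in\U$, toss a public coin with heads probability $q$. Let $B_t$ consist of the elements of $W'$ that get heads for the first time.
\STATE Each $u\in B_t$ posts $\hat w_u=\RR(\one[y(u)+x_t(u)<1])$.
\STATE Each $j\in\mathcal J$ posts $\hat g_{t,j}=\sum_{u\in S_j\cap B_t}\hat w_u+\Lap(2/\epsilon^2)$.
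\ENDFOR
\STATE Output $\bar x=\frac1T\sum_tx_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solve}
In Algorithm~\ref{alg:solve}, each party spends at most $\epsilon$. Suppose property (i) of Theorem~\ref{thm:trim} holds, and let $A$ be the set of elements of $W'$ that never get heads. With probability $1-2\beta$,
\[
\val_{W'}(y+\bar x)\ge\val_A(x^*)-44\eta V.
\]
\end{lemma}
\begin{proof}
The batches are disjoint. So an element posts at most once, and an edge changes at most one sum, by $2/\epsilon$. This proves privacy.

Let $A_t=W'\setminus(B_1\cup\cdots\cup B_{t-1})$, and let $\E_t$ denote expectation given the history before round $t$. Then
\[
g_{t,j}:=\E_t\,\hat g_{t,j}=q\sum_{u\in S_j\cap A_t}\one[y(u)+x_t(u)<1]\in[0,3/\epsilon^2].
\]
Thus $g_t/q$ is a supergradient at $x_t$ of the concave function $F_t(x)=\val_{A_t}(y+x)$ on $\mathbb R_{\ge0}^{\mathcal J}$.

Let $|\theta|\le\epsilon^2/4$. Each of the at most $3s$ elements of $S_j\cap A_t$ contributes independently to $\hat g_{t,j}$. If its bit is $w$, its contribution has moment generating function at most $1+q(\theta w+4\theta^2/\epsilon^2)$. That of the Laplace term is $(1-4\theta^2/\epsilon^4)^{-1}\le e^{8\theta^2/\epsilon^4}$. Therefore
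\begin{equation}\label{eq:mgf}
\E_t\,e^{\theta\hat g_{t,j}}\le\exp(\theta g_{t,j}+20\theta^2/\epsilon^4).
\end{equation}
Put $\Phi_t=\sum_{j\in\mathcal J}\exp(\lambda\sum_{i\le t}\hat g_{i,j})$. By \eqref{eq:mgf}, and Hoeffding's lemma for $j\sim P_t$,
\[
\E_t\,\Phi_t\le\Phi_{t-1}\exp\big(\lambda\langle P_t,g_t\rangle+22\lambda^2/\epsilon^4\big).
\]
Note that $\lambda^2T/\epsilon^4=L$ and $\Phi_0\le m$. We apply Markov's inequality to the supermartingale given by the last display, and to the supermartingales given by \eqref{eq:mgf} with $\theta=-\lambda$. With probability $1-2\beta$, every $j\in\mathcal J$ satisfies
\[
\lambda\sum_tg_{t,j}-21L\le\lambda\sum_t\hat g_{t,j}\le\ln\Phi_T\le\lambda\sum_t\langle P_t,g_t\rangle+23L.
\]
Let $z$ be the restriction of $x^*$ to $\mathcal J$. Since $\|z\|_1\le k$ and $g_t\ge0$,
\[
\frac1T\sum_t\big(F_t(z)-F_t(x_t)\big)\le\frac1{qT}\sum_t\langle g_t,z-x_t\rangle\le\frac{44kL}{\eta\lambda}=44\eta V.
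\]
We have $F_t(z)\ge\val_A(x^*)$, because $A\subseteq A_t$ and $y_j\ge1$ outside $\mathcal J$. By concavity, $\frac1T\sum_tF_t(x_t)\le\val_{W'}(y+\bar x)$. The lemma follows.
\end{proof}

\subsection{Estimating Coverage}

A single rounding is good only in expectation, so we must choose among several. To count a union, we let each element split one unit among the sets containing it. An element of high degree first announces a rough value of its degree, which allows the sets to scale its noise down.

\begin{lemma}\label{lem:estimate}
Given public collections $J_1,\ldots,J_r$ of $k$ sets each, there is a three-round protocol in which each party spends at most $2\epsilon$ and which, with probability $1-O(\beta)$, estimates every $\cov(J_i)$ to within $2\eta\,\OPT+O_\eta(kDr\log(r/\beta)/\epsilon^2)$.
\end{lemma}
\begin{proof}
Public coins place each element in a uniformly random one of $r$ groups $G_1,\ldots,G_r$. For $u\in G_i$, let $d_u$ be the number of sets of $J_i$ containing $u$. The element posts $H_u=\max\{1,\epsilon d_u+Z_u\}$, where $Z_u\sim\Lap(1)$. It then posts $\hat\omega_u=\RR(\min\{1,\eta H_u/d_u\})$, using $\RR(1)$ if $d_u=0$. For each $i$, each $j\in J_i$ posts
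\[
\sum_{u\in S_j\cap G_i}\frac{\hat\omega_u}{\eta H_u}+\Lap\Big(\frac2{\eta\epsilon^2}\Big).
\]
The estimate for $J_i$ is $r$ times the total of these $k$ messages. An element spends $2\epsilon$. An edge changes at most one sum, by at most $2/(\eta\epsilon)$, so a set spends $\epsilon$.

Fix $i$ and put $t=1+\ln(r/\beta)$. The $k$ Laplace terms add up to $O_\eta(kt/\epsilon^2)$ in absolute value, except with probability $e^{-t}$. The rest of the total is the sum, over the elements covered by $J_i$, of the independent variables $\zeta_u=\one[u\in G_i]\,d_u\hat\omega_u/(\eta H_u)$.

Given $u\in G_i$ and $H_u$, the mean of $\zeta_u$ is $\min\{1,d_u/(\eta H_u)\}$. As $H_u\le d_u+|Z_u|$, this equals $1$ unless $|Z_u|>1/\eta-1$, an event of probability at most $\eta$. So $\E\zeta_u\in[(1-\eta)/r,1/r]$. Moreover $d_u/H_u\le\min\{k,f,(1+|Z_u|)/\epsilon\}$, and hence
\[
|\zeta_u|\le\one[u\in G_i]\cdot b\,(1+|Z_u|),\qquad b=\frac{2\min\{k,D\}}{\eta\epsilon}.
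\]
Since $|Z_u|\sim\mathrm{Exp}(1)$ and $e^a\le1+a+a^2e^{|a|}$, there is an absolute constant $C\ge2$ such that $\E e^{\theta\zeta_u}\le\exp(\theta\,\E\zeta_u+C\theta^2b^2/r)$ whenever $|\theta|\le1/(2b)$. Take $\theta=\pm\eta/(Cb^2)$. Except with probability $2e^{-t}$, the sum $\sum_u\zeta_u$ is within $\eta\cov(J_i)/r+Cb^2t/\eta$ of its mean. Finally $b^2=O_\eta(kD/\epsilon^2)$, and a union bound over $i$ completes the proof.
\end{proof}

\subsection{Privacy and Utility Guarantees}

Trimming is guaranteed to succeed only when the optimum is at most a small multiple of $V$, and we do not know $\OPT$. We therefore trim disjoint samples of decreasing density and keep the densest one that succeeds.

\begin{algorithm}[h]
\caption{Locally Private Max Cover}\label{alg:main}
\begin{algorithmic}[1]
\STATE Each set posts $|S_j|+\Lap(1/\epsilon)$. Let $\hat M$ be the largest value posted.
\STATE Let $I=\lceil\log_2k\rceil+10$ and $p_i=2^{1-i}V/\max\{\hat M,2V\}$ for $i\in[I]$.
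\STATE Public coins place each element independently in at most one of $W^1,\ldots,W^I$, choosing $W^i$ with probability $p_i$.
\STATE Run $\textsc{Trim}(W^i)$ for all $i$ in parallel. Let $(y,W',\mathcal J)$ be the output for the least successful $i$. If there is none, output $[k]$ and stop.
\STATE Let $\bar x=\textsc{Solve}(y,W',\mathcal J)$ and $x=(y+\bar x)/(1+\eta)$.
\STATE Round $x$ independently $r=\lceil\ln(1/\beta)/\eta\rceil$ times (Lemma~\ref{lem:round}). Output the rounding with the largest estimated coverage (Lemma~\ref{lem:estimate}).
\end{algorithmic}
\end{algorithm}

The algorithm is well defined: $\sum_ip_i\le1$, and a successful run has $\|y\|_1\le\eta k$, so that $\mathcal J$ is nonempty and $x$ is feasible.

\begin{theorem}\label{thm:privacy}
In Algorithm~\ref{alg:main}, each party spends at most $5\epsilon$.
\end{theorem}
\begin{proof}
The samples $W^i$ are public and disjoint, so an edge affects at most one run of \textsc{Trim}. In Lines 1, 4, 5 and 6, a set spends at most $\epsilon,\epsilon,\epsilon,2\epsilon$, and an element spends at most $0,2\epsilon,\epsilon,2\epsilon$. All other steps use only the board and public coins.
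\end{proof}

\begin{theorem}\label{thm:utility}
With probability $1-O(\beta)$, Algorithm~\ref{alg:main} reaches Line 5 and $\val(x)\ge(1-O(\eta))\LP-O(\eta V)$.
\end{theorem}
\begin{proof}
Let $M=\max_j|S_j|$, so that $M\le\OPT\le kM$. With probability $1-\beta$ we have $|\hat M-M|\le L/\epsilon\le V$. Fix such a value of $\hat M$. Then
\[
V/p_1\le2V+\OPT\qquad\text{and}\qquad p_I\,\OPT\le2^{1-I}\cdot2kV<V/100.
\]
Let $W^i_\circ$ consist of the elements of $W^i$ that have $\tau_u>3\eta$ and never get heads in \textsc{Solve}. It is a sample of rate $p_ie^{-3\eta}(1-q)^T\ge(1-4\eta)p_i$. Since $I=O(m)$, with probability $1-O(\beta)$ the conclusions of Theorem~\ref{thm:trim} and Lemma~\ref{lem:sample}(b) hold for every $W^i$, and that of Lemma~\ref{lem:sample}(a) holds for every $W^i_\circ$.

By property (iii), run $I$ succeeds. Let $i$ be the least successful index, and write $p,W,W_\circ$ for $p_i,W^i,W^i_\circ$. If $i>1$, then run $i-1$ failed, so $2p\,\OPT\ge V/100$. In either case,
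\begin{equation}\label{eq:rate}
V/p\le2V+200\,\OPT.
\end{equation}
\textsc{Solve} uses fresh randomness, so Lemma~\ref{lem:solve} adds at most $2\beta$ to the failure probability. It accounts for the elements of $W_\circ\cap W'$. By property (ii), the elements of $W_\circ\setminus W'$ are fully covered by $y$. Hence
\[
(1+\eta)\val_W(x)\ge\val_W(y+\bar x)\ge\val_{W_\circ}(x^*)-44\eta V\ge(1-5\eta)p\,\LP-O(\eta V).
\]
Lemma~\ref{lem:sample}(b) and $kL/\eta^3\le\eta V$ now give $\val(x)\ge(1-O(\eta))\LP-O(\eta V/p)$. The theorem follows from \eqref{eq:rate} and $\OPT\le\LP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Theorem~\ref{thm:privacy}, Algorithm~\ref{alg:main} is $10\epsilon$-locally edge private. It takes polynomial time and $O(R+T)=O_\eta(D^2L)$ rounds. By Theorem~\ref{thm:utility} and Lemmas~\ref{lem:round} and~\ref{lem:estimate}, with probability $1-O(\beta)$ its output covers at least
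\[
(\alpha_f-O(\eta))\OPT-O_\eta\big(kD(L+\log^2(1/\beta))/\epsilon^2\big)
\]
elements. It remains to note that $D\le\min\{\bar f,2/\epsilon\}$.
\end{proof}

\section{Max Cover with a Curator}

For Theorem~\ref{thm:central} we use the following result of Ghazi et al.

\begin{lemma}[{\cite[Theorem 4.4]{GKKMS24}}]\label{lem:ghazi}
Let $W$ be a secret $(1-e^{-\epsilon})$-sample. Draw a sequence $j_1,\ldots,j_N$, taking $j_i=j$ with probability proportional to $2^{\sum_{u\in W}g_{u,i}(j)/\Delta}$. Suppose that $g_{u,i}(j)\ge0$ is determined by $j$, the edges of $u$ and $j_1,\ldots,j_{i-1}$, and that $\sum_ig_{u,i}(j_i)\le\Delta$ for every element and every sequence. Then the sequence is $\epsilon$-differentially private under the addition or removal of an element.
\end{lemma}

We apply it to a primal-dual method for the LP in place of the greedy algorithm. The dual variables come from the identity $\min\{1,c\}=\min_{v\in[0,1]}\big(v+(1-v)c\big)$, and each element updates its own variable by online gradient descent~\cite{Zin03}.

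\begin{proof}[Proof of Theorem~\ref{thm:central}]
Let $p=1-e^{-\epsilon}$, $\mu=\eta^3$, $Q=\eta^{-4}$ and $\Delta=Q/\eta$. Take a secret $p$-sample $W$, and set $v_u=0$ for all $u$. Make $Q$ passes, each consisting of $k$ draws as in Lemma~\ref{lem:ghazi}. The gain of $u$ from $j$ is $1-v_u$ if $u\in S_j$ and fewer than $1/\eta$ earlier draws of this pass contain $u$, and it is $0$ otherwise. After a pass, let $c_u$ be the number of its draws containing $u$, capped at $1/\eta$. Replace $v_u$ by the point of $[0,1]$ nearest to $v_u+\mu(c_u-1)$. At the end, let $x_j$ be the number of times $j$ was drawn, divided by $Q$. Round $x$ independently $\lceil\ln(1/\beta)/\eta\rceil$ times, and select a rounding by the exponential mechanism with score $\cov$ and $\theta=\epsilon/2$.

An element gains at most $1/\eta$ per pass, so Lemma~\ref{lem:ghazi} applies. The algorithm is $2\epsilon$-private under the addition or removal of an element, and hence $4\epsilon$-edge private.

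With probability $1-\beta$, every draw has total gain within $\Gamma=\Delta\log_2(mkQ/\beta)=O_\eta(L)$ of the best. Fix a pass and put $z_u=\min\{1,x^*(u)\}$. All sums over $u$ below range over $W$. Averaging over the sets with weights $x^*_j/k$ shows that the best gain at each draw is at least $\frac1k\sum_{u:\,c_u<1/\eta}(1-v_u)z_u$. The gains of the pass add up to $\sum_u(1-v_u)c_u$, and an element with $c_u=1/\eta$ has $z_u\le\eta c_u$. So $(1+\eta)\sum_u(1-v_u)c_u\ge\sum_u(1-v_u)z_u-k\Gamma$, which implies
\begin{equation}\label{eq:pass}
(1+\eta)\sum_u\big(v_u+(1-v_u)c_u\big)\ge\val_W(x^*)-k\Gamma.
\end{equation}

Now fix $u$. Write $v^t,c^t$ for its values in pass $t$, and let $\ell_t(v)=v+(1-v)c^t$. For $a\in\{0,1\}$, the update rule gives
\[
\ell_t(v^t)-\ell_t(a)\le\frac{(v^t-a)^2-(v^{t+1}-a)^2}{2\mu}+\frac\mu2(c^t-1)^2.
\]
Summing with $a=1$ yields $\sum_t\ell_t(v^t)\le Q+\frac1{2\mu}+\frac{\mu Q}{2\eta^2}=(1+\eta)Q$. For $a=0$, omit the passes with $v^t=c^t=0$, which have zero loss and leave $v$ unchanged. As $v$ is always a multiple of $\mu$, a pass with $c^t=0<v^t$ lowers $v$ by $\mu$, so there are at most $\sum_tc^t$ such passes. In the remaining passes, $(c^t-1)^2\le c^t/\eta$. Thus
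\[
\sum_t\ell_t(v^t)\le\Big(1+\frac\mu2\Big(1+\frac1\eta\Big)\Big)\sum_tc^t\le(1+\eta)Q\,x(u).
\]
The two cases together give $\frac1Q\sum_t\ell_t(v^t)\le(1+\eta)\min\{1,x(u)\}$.

Averaging \eqref{eq:pass} over the passes, we obtain $(1+\eta)^2\val_W(x)\ge\val_W(x^*)-k\Gamma$. By Lemma~\ref{lem:sample} and $p\ge\epsilon/2$, with probability $1-O(\beta)$ we have $\val(x)\ge(1-O(\eta))\LP-O_\eta(kL/\epsilon)$. Lemma~\ref{lem:round} and the guarantee of the exponential mechanism finish the proof.
\end{proof}

\section{Lower Bounds}

We now prove Theorem~\ref{thm:lower}. Lower bounds for the usual local model do not apply directly, because every edge is known to two parties. We show that on a universe of $O(1/\epsilon^2)$ elements, the inputs of the sets can be replaced by independent copies with little effect on the transcript.

Let $b=256\epsilon$, $\sigma=\lfloor1/(6800b^2)\rfloor$ and $n_0=17\sigma$, so that $n_0b^2\le1/400$. A \emph{gadget} has $256$ sets and $n_0$ elements. A uniformly random family $K$ of $16$ of its sets is \emph{good}. Each element independently joins a uniformly random one of $17$ classes. Each good set equals one class, a different one for each, and the other $240$ sets all equal the remaining class. The instance consists of $k/16$ disjoint independent gadgets, padded with empty sets.

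\begin{claim}\label{clm:tv}
Fix all edges outside one gadget. For any two choices $K,K'$ of its good family, the resulting laws $P_K,P_{K'}$ of the transcript are within total variation distance $1/16$.
\end{claim}
\begin{proof}
Given $K$, the lists of the gadget's elements are independent with a common law $\mu_K$. The list of each of its sets has the same law $\nu$, whatever $K$ is: it contains each element independently with probability $1/17$. Let $\tilde P_K$ be the law of the transcript when all parties of the gadget get independent lists, drawn from $\mu_K$ or $\nu$.

Fix a transcript $\pi$ with positive likelihood, drop it from the notation, and put $Y=\sum_j\ln\phi_j(N_j)$, summed over the sets of the gadget. By the product formula for transcripts,
\[
\frac{P_K(\pi)}{\tilde P_K(\pi)}=\frac{\E'e^Y}{\prod_j\E_\nu\phi_j},
\]
where under $\E'$ the element lists are independent and $N_u$ has density $\phi_u/\E_{\mu_K}\phi_u$ with respect to $\mu_K$. This density is at least $e^{-b}$, so the law of each list moves by at most $b$ in total variation. Changing one element's list changes $Y$ by at most $b$. Hence $|\E'Y-\E Y|\le n_0b^2$, where $\E$ refers to independent lists with law $\mu_K$. The bounded differences bound on moment generating functions gives
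\[
0\le\ln\E'e^Y-\E'Y\le\frac{n_0b^2}8,\qquad 0\le\sum_j\ln\E_\nu\phi_j-\E Y\le\frac{256\,n_0\epsilon^2}8\le\frac{n_0b^2}8.
\]
So $|\ln(P_K/\tilde P_K)|\le2n_0b^2$ everywhere, and $P_K$ is within distance $1/200$ of $\tilde P_K$.

Next, $\tilde P_{K'}/\tilde P_K=\prod_u\rho_u$, where $\rho_u=\E_{\mu_{K'}}\phi_u/\E_{\mu_K}\phi_u\in[e^{-b},e^b]$. The measure $\rho_u\tilde P_K$ is the law of the transcript when $u$ alone draws from $\mu_{K'}$, so $\rho_u$ has mean $1$ under $\tilde P_K$. By Hoeffding's lemma, $-\ln\rho_u$ has mean at most $b^2/2$. Thus $\mathrm{KL}(\tilde P_K\,\|\,\tilde P_{K'})\le n_0b^2/2$, and by Pinsker's inequality these two laws are within distance $1/40$. Finally, $2/200+1/40<1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J$ be the output on the random instance above. Each of the $16k$ sets in the gadgets is good with probability $1/16$. By Claim~\ref{clm:tv}, conditioning on its being good raises its chance of being in $J$ by at most $1/16$. So the expected number of good sets in $J$ is at most $\frac1{16}\sum_j(\Pr[j\in J]+\frac1{16})\le k/8$. The other sets of $J$ cover at most $k/16$ classes. Each of the $17k/16$ classes has mean size $\sigma$ and standard deviation at most $\sqrt\sigma$. Therefore
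\[
\E\,\cov(J)\le\tfrac3{16}k\sigma+\tfrac{17}{16}k\sqrt\sigma.
\]
The good sets show that $\E\,\OPT\ge k\sigma$, so the assumed guarantee gives $\E\,\cov(J)\ge k\sigma/4-E/2$. For $\epsilon$ small enough that $\sqrt\sigma\ge34$, we conclude that $E\ge k\sigma/16=\Omega(k/\epsilon^2)$.

If $m<2^{16}k$, this already implies the second term. Otherwise we follow the packing argument of~\cite{GLMRT10}, which uses only the edge privacy of the output. Let $t=\lfloor\ln(m/k)/(10\epsilon)\rfloor\ge1$, and suppose $E\le kt/4$. Make a uniformly random family $K$ of $k$ sets disjoint and of size $t$, and leave the others empty. Then $|J\cap K|\ge k/4$ with probability at least $1/2$. By group privacy, the same event has probability at least $e^{-\epsilon kt}/2$ when the algorithm is run on the instance with no edges. There $J$ is independent of $K$, so this probability is at most $2^k(k/m)^{k/4}$. It follows that $\epsilon t\ge\frac14\ln(m/k)-2\ln2\ge\frac18\ln(m/k)$, contradicting the choice of $t$. Hence $E>kt/4=\Omega(k\log(m/k)/\epsilon)$.
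\end{proof}

\begin{thebibliography}{99}
\bibitem{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 2004.
\bibitem{CHU26} A.~Chaturvedi, M.~Henzinger, and J.~Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
\bibitem{CNZ21} A.~Chaturvedi, H.~L. Nguyen, and L.~Zakynthinou. Differentially private decomposable submodular maximization. \emph{AAAI}, 2021.
\bibitem{DL24} L.~Dhulipala and G.~Z. Li. Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337, 2024.
\bibitem{DLL23} L.~Dhulipala, G.~Z. Li, and Q.~C. Liu. Near-optimal differentially private $k$-core decomposition. Preprint, 2023.
\bibitem{DLRSSY22} L.~Dhulipala, Q.~C. Liu, S.~Raskhodnikova, J.~Shi, J.~Shun, and S.~Yu. Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs. \emph{FOCS}, 2022.
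\bibitem{DJW14} J.~Duchi, M.~Jordan, and M.~Wainwright. Privacy aware learning. \emph{J. ACM}, 2014.
\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{ELRS23} T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263, 2023.
\bibitem{GKKMS24} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. \emph{ICML}, 2024. arXiv:2405.18534.
\bibitem{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.
\bibitem{HRRU14} J.~Hsu, A.~Roth, T.~Roughgarden, and J.~Ullman. Privately solving linear programs. \emph{ICALP}, 2014.
\bibitem{JMNR19} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. \emph{FOCS}, 2019.
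\bibitem{LN93} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. \emph{STOC}, 1993.
\bibitem{MBKK17} M.~Mitrovic, M.~Bun, A.~Krause, and A.~Karbasi. Differentially private submodular maximization: data summarization in disguise. \emph{ICML}, 2017.
\bibitem{Sri01} A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. \emph{FOCS}, 2001.
\bibitem{ZM26} R.~Zadicario and T.~Milo. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951, 2026.
\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
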